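# An Infeasible-interior-point Method for the $P_*$-matrix LCP with Average Complexity Polylogarithmic in $\kappa$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A high-order path-following method is given for linear complementarity problems with a $P_*(\kappa)$-matrix. It does not use $\kappa$. An iteration needs one matrix inversion and $O(L^2)$ matrix-vector products, where $L$ is logarithmic in $n$, $\kappa$, the inverse accuracy, and the sizes of the data, the starting point and the solutions sought. Changing the signs of complementary pairs turns any problem into $2^n$ problems with the same $\kappa$. For every $P_*(\kappa)$-matrix, every right-hand side and every positive starting vector, the mean number of iterations over these problems is $O(n^{3/2}L^2)$. For $P$-matrices and feasible centered starts, the gap is reduced by a factor $\epsilon$ in $O(n\ln(n(2+\kappa))+\ln(1/\epsilon))$ iterations on average. In contrast, the large-step method of Potra and Sheng can need a number of steps that is a power of $\kappa$ even on average. The worst-case bounds for the new method remain polynomial in $\kappa$.

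**Key Words:** linear complementarity problems, $P_*$-matrices, interior-point algorithm, average complexity, sign invariance.

**Abbreviated Title:** Average complexity for the $P_*$-matrix LCP.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for vectors $x,s$ with
$$s=Mx+q,\qquad x\ge0,\qquad s\ge0,\qquad x^Ts=0.\tag{1.1}$$
We assume throughout that $M\in P_*(\kappa)$ for some $\kappa\ge0$, that is,
$$\sum_i y_i[My]_i+4\kappa\sum_i\max\{y_i[My]_i,0\}\ge0\qquad\forall y\in\mathbb R^n.\tag{1.2}$$
This class is due to Kojima, Megiddo, Noma and Yoshise [7]. Every $P$-matrix belongs to it for some $\kappa$, but $\kappa$ may be exponential in $n$ even when the entries are $0,\pm1$ [4]. A positive pair with $x^Ts\le\epsilon$ and $\|s-Mx-q\|\le\epsilon$ is called an $\epsilon$-approximate solution.

Potra and Sheng [10] gave a method that does not use $\kappa$ and factors one matrix per iteration. For each digit of accuracy it takes $O((1+\kappa)^2n)$ iterations from a large infeasible start, and $O((1+\kappa)\sqrt n)$ from a nearly feasible centered one. The first order still appears in recent work on infeasible methods [8]. Ma, Végh and Vladu [9] lowered the second to $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$. E.-Nagy and Végh [5] showed how to replace $\kappa$ by its best value under row scaling. All these bounds are powers of a parameter that can be exponentially large. The possibility of a logarithmic dependence is raised in [9]. In the worst case it would give a polynomial algorithm for all $P_*$-matrices.

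We obtain a polylogarithmic dependence on average. For $\sigma\in\{\pm1\}^n$, let *problem $\sigma$* be (1.1) with data
$$M^\sigma=\operatorname{diag}(\sigma)M\operatorname{diag}(\sigma),\qquad q^\sigma=\operatorname{diag}(\sigma)q.\tag{1.3}$$
This is a sign-invariant model of the kind used for pivoting methods in [1, 12]. The pair $(M,q)$ is arbitrary, and all the matrices $M^\sigma$ have the same least $\kappa$, so averaging does not make $\kappa$ smaller.

Our main result, Theorem 5.2, bounds the mean number of iterations over $\sigma$ by $O(n^{3/2}L^2)$, where $L$ is the logarithmic quantity (3.2). No nondegeneracy is assumed. For $P$-matrices and feasible centered starts the bound is nearly linear in $n$. To our knowledge, these are the first such bounds for an interior-point method. Proposition 5.5 gives a family on which the method of [10] averages exponentially many steps and ours averages $O(n^3)$. We do not obtain a logarithmic dependence in the worst case.

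The closest average-case result is Todd's [12]: under sign invariance and nondegeneracy, the lexicographic Lemke method takes $O(n^2)$ pivots on average. A pivot is cheaper than one of our iterations, and we do not claim a smaller running time than that method.

Several ingredients come from earlier work. Dedieu, Malajovich and Shub [3] placed the central paths of all sign variants of a linear program on one algebraic curve in order to bound their average curvature. Regularized central paths are studied in [13], and high-order steps in [11]. Measuring steps by the distance to branch points, and then averaging, is known from univariate root finding [6]. The main new step is a count of the singularities that lie near the real axis (Section 4).

Operations on vectors are componentwise, $e$ is the vector of ones, $X=\operatorname{diag}(x)$, and $\|\cdot\|$ is the Euclidean norm. Arithmetic is exact. Constants in $O(\cdot)$ are absolute unless stated otherwise.

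## 2 A High-order Infeasible-interior-point Algorithm

Let $(x^0,s^0)>0$, $w=x^0s^0$ and $\nu=e^Tw/\min_iw_i\ge n$. We follow the path
$$s=(M+tD)x+q+tr,\qquad xs=tw,\qquad 0<t\le t_0,\tag{2.1}$$
in one of two cases.

* **Case C** (the classical path of [10]). Here $D=0$, $r=s^0-Mx^0-q$ and $t_0=1$. We assume that (1.1) is solvable.
* **Case R** (a regularized path). Here $D=\operatorname{diag}(s^0/x^0)$, $r=0$ and $t_0=10^5(1+m_0)$, where $m_0=\|(|M|x^0+|q|)/s^0\|_\infty$. Solvability is not assumed.

We use the following standard facts [7]. A matrix $N\in P_*(\kappa)$ has nonnegative principal minors. Its principal submatrices, and its sums with nonnegative diagonal matrices, are in $P_*(\kappa)$. If $s=Nx+b$ has a positive solution, which is always so for a $P$-matrix, then for each $a>0$ it has exactly one positive solution with $xs=a$.

In case R the matrix $M+tD$ is a $P$-matrix. In case C a convex combination of $(x^0,s^0)$ and a solution is positive and satisfies the linear equation. Thus (2.1) has a unique positive solution $x=\xi(t)$, which is analytic in $t$ by the implicit function theorem.

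For a pair $(x,t)$, the vector $s$ is always defined by the first equation in (2.1). When $x,s>0$, put
$$P=\big(I+S^{-1}(M+tD)X\big)^{-1},\quad f=\frac{tw}{xs},\quad g=\frac{t(r+Dx)}s,\quad h=\frac{tDx}s,$$
$$K=\max\{10,\|P\|_\infty,\|g\|_\infty,\|h\|_\infty\}.$$
For an integer $m\ge16$, call $(x,t,m)$ *admissible* if
$$x,s>0,\qquad \|f-e\|_\infty\le K^{-4},\qquad K^4\le2^m,\qquad\|\ln x\|_\infty\le m.$$
The triple $(x^0,t_0,m)$ is admissible for large $m$. In case C we have $f=e$. In case R we have $\|s/(t_0s^0)-e\|_\infty\le10^{-5}$ and $\|P^{-1}-2I\|_\infty\le3\cdot10^{-5}$, so $K=10$ and $\|f-e\|_\infty\le10^{-4}$.

For a vector $p$ and a scalar $\theta$, define
$$u=Pp,\qquad v=p-u-\theta(g+hu),\qquad \Phi(p)=(1-\theta)f-e+\theta(g+hu)-uv.$$
The pair $x^+=x(e+u)$, $t^+=(1-\theta)t$ has $s^+=s(e+v)$, and
$$(e+u)(e+v)-(1-\theta)f=p-\Phi(p).\tag{2.2}$$
Fixed points of $\Phi$ therefore give solutions of (2.1). We treat $p$ as a power series in $\theta$, and write $T_m$ for truncation after degree $m$.

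**Algorithm 2.1**

Given $\epsilon\in(0,1/2]$, set $(x,t)\leftarrow(x^0,t_0)$ and take the least $m$ for which $(x,t,m)$ is admissible.

**while** $t>\epsilon$

1. Set $p\leftarrow0$, and repeat $p\leftarrow T_m\Phi(p)$ a total of $6m$ times.
2. Take the largest $\theta\in\{\frac12,\frac14,\dots\}$ for which $p(\theta)$ gives $x^+,s^+>0$ and $\|f^+-e\|_\infty\le2^{-m}$.
3. If $(x^+,t^+,m)$ is admissible, *accept*: $(x,t)\leftarrow(x^+,t^+)$. Otherwise *reject*: $m\leftarrow2m$.

**end while**

An iteration inverts one matrix, in step 3, and forms $O(m^2)$ matrix-vector products. The iterates do not depend on $\epsilon$.

Call $\varrho\in(0,1/2]$ *tame* for $(t,m)$ if $\theta\mapsto\xi((1-\theta)t)$ extends holomorphically to $|\theta|<\varrho$ and satisfies there
$$\big|\ln|\xi_i((1-\theta)t)/\xi_i(t)|\big|\le m/8\qquad\text{for all }i.$$
The next lemma bounds the step length in terms of this radius alone.

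**Lemma 2.2** *Let $(x,t,m)$ be admissible. Then $\|\xi(t)/x-e\|_\infty\le0.003$. If $\varrho$ is tame, step 2 returns $\theta\ge\varrho/16$.*

*Proof.* Give real power series the submultiplicative norm $|p|_*=\sum_j\|p_j\|_\infty K^{-5j}$. On the ball $|p|_*\le3K^{-4}$ we have
$$|u|_*\le3K^{-3},\quad |\theta(g+hu)|_*\le1.01K^{-4},\quad|v|_*\le3.5K^{-3},\quad|(1-\theta)f-e|_*\le1.11K^{-4}.$$
Hence $\Phi$ maps the ball into itself. The maps $p\mapsto u$ and $p\mapsto v$ have Lipschitz constants at most $K$ and $1.2K$. That of $\Phi$ is thus at most $K^{-3}+7.1K^{-2}\le1/K$.

Let $p^*$ be the fixed point, with associated $u^*,v^*$. By (2.2) and uniqueness, $x(e+u^*(\theta))=\xi((1-\theta)t)$ for small $\theta\ge0$. This proves the first claim.

Put $B=2^{m/4}\ge\max\{16,K\}$. The map $T_m\Phi$ also contracts by $1/K$, and its fixed point is $T_mp^*$. After step 1 we therefore have, for $|\theta|\le1$,
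$$\|p(\theta)-T_mp^*(\theta)\|_\infty\le K^{5m}K^{-6m}\le B^{-12}.$$
Since $\exp(m/8)\le B/2$ and $(e+u^*)(e+v^*)=(1-\theta)f$, tameness gives $\|u^*\|_\infty,\|v^*\|_\infty\le B$ on $|\theta|<\varrho$. Consequently $p^*=u^*+v^*+\theta(g+hu^*)$ is bounded there by $B^2$. Tameness also shows that, for $0\le\theta<\varrho$, all components of $e+u^*$ and $e+v^*$ are at least $1/(2B)$.

Let $0<\theta\le\varrho/8$. Cauchy's estimates give
$$\|p(\theta)-p^*(\theta)\|_\infty\le B^{-12}+B^28^{-m}/7\le B^{-10}.$$
The errors in $u$ and $v$ are then at most $B^{-8}$, so the relative errors in $e+u$ and $e+v$ are at most $2B^{-7}$. Thus $x^+,s^+>0$ and $\|f^+-e\|_\infty\le5B^{-7}\le2^{-m}$. Every such $\theta$ passes the test in step 2. $\square$

## 3 Global Convergence and Polynomial Complexity

Put $k=\sqrt{1+2\kappa}$ and $\lambda=\min\{k,\sqrt n\}$. The quality of the starting point is measured as follows.

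* In case C, let $\zeta=((x^0)^Ts^*+(s^0)^Tx^*)/e^Tw$ for a solution $(x^*,s^*)$.
* In case R, let $\zeta$ be any number such that either $x^*\le\zeta x^0$ for some solution, or $\zeta\ge2m_0/\epsilon$.

In both cases define
$$\eta=\|r/s^0\|_\infty,\qquad\chi=\nu(1+\kappa)(2+\zeta)(1+\eta),\tag{3.1}$$
$$L=\ln(\chi t_0/\epsilon)+\|\ln x^0\|_\infty+\|\ln s^0\|_\infty.\tag{3.2}$$
We use (1.2) in the form
$$y\,(My)\le b-c,\quad b,c\ge0\quad\Longrightarrow\quad e^Tc\le(1+4\kappa)e^Tb.\tag{3.3}$$
Three lemmas prepare the convergence theorem. Part (i) of the first is known [7, 9].

**Lemma 3.1** *Let $N\in P_*(\kappa)$ have order at most $n$, and let $\bar Z$ be positive diagonal.*

*(i) $\|\bar Z^{1/2}(N+\bar Z)^{-1}\bar Z^{1/2}\|\le k$.*

*(ii) If $Z=\bar Z\operatorname{diag}(e+z)$ with $z$ complex and $\|z\|\le1/(4\lambda)$, then $N+Z$ is invertible and $\|\bar Z^{1/2}(N+Z)^{-1}\bar Z^{1/2}\|\le3k$.*

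*(iii) For complex $t\ne0$, the entries of $\operatorname{adj}(N+t\bar Z)$ have modulus at most $k\det(N+|t|\bar Z)/(|t|\min_i\bar Z_{ii})$.*

*Proof.* Put $a=\bar Z^{1/2}y$ and $b=\bar Z^{-1/2}Ny$. By (3.3), $\|a-b\|^2\le(1+4\kappa)\|a+b\|^2$. Hence $\|a\|\le k\|a+b\|$, which is (i).

Suppose that $F,G$ are polynomials of degree at most one in each variable, and that $|F|\le G$ on the positive orthant. Set some variables to zero and let the others tend to infinity together. This shows that each coefficient of $F$ is bounded in modulus by the corresponding coefficient of $G$. Therefore
$$|F(Y)|\le G(|Y|)\qquad\text{for all complex }Y.\tag{3.4}$$

For (iii), the $(i,j)$ entry $F$ of $\operatorname{adj}(N+Z)$ does not involve $Z_{ii}$ or $Z_{jj}$. By (i), $\sqrt{Z_{ii}Z_{jj}}\,|F|\le k\det(N+Z)$ for positive diagonal $Z$. Fix these two entries at their values in $|t|\bar Z$, and apply (3.4) to the others.

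If $\lambda=k$, (ii) follows from (i) by a Neumann series. Otherwise $\|z\|_1\le1/4$. Write $Z=\bar Z/2+Y$. For complex unit vectors $a,b$ put
$$F(Y)=a^T\bar Z^{1/2}\operatorname{adj}(N+Z)\bar Z^{1/2}b,\qquad G(Y)=\det(N+Z).$$
By (i), $|F|\le2kG$ for $Y\ge0$, so $|F(Y)|\le2kG(|Y|)$ in general. For the given $Y$ we have $\sum_i|\arg Y_{ii}|\le\pi\|z\|_1\le\pi/4$. The coefficients of $G$ are nonnegative, so $|G(Y)|\ge G(|Y|)/\sqrt2>0$. Thus $|F/G|\le3k$. $\square$

**Lemma 3.2** *Let $\epsilon/2\le t\le t_0$, $x,s>0$ and $e/2\le f\le2e$. Then*
$$w^T(x/x^0+s/s^0)\le(1+4\kappa)(3+\zeta)e^Tw\quad\text{in case C},\tag{3.5}$$
$$w^T(x/x^0)^2\le(1+4\kappa)(4+\zeta^2)e^Tw\quad\text{in case R}.\tag{3.6}$$
*Moreover $K\le\chi^{O(1)}$ and $\|\ln(x/x^0)\|_\infty=O(\ln(\chi t_0/\epsilon))$.*

*Proof.* In case C let $(x',s')=t(x^0,s^0)+(1-t)(x^*,s^*)$ and $y=x-x'$. Then
$$y(My)\le xs+x's'-t(xs^0+x^0s),\qquad (x')^Ts'\le t(1+\zeta)e^Tw,$$
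and (3.3) gives (3.5).

In case R take either $y=x-x^*$ and $\hat x=x^*$, or $y=x$ and $\hat x=(tD)^{-1}|q|$, according to the definition of $\zeta$. Then $\hat x\le\zeta x^0$ and
$$y(My)\le xs-tDx^2+tD(x\hat x)\le2tw+\tfrac t2D\hat x^2-\tfrac t2Dx^2.$$
Since $Dx^2=w(x/x^0)^2$, (3.3) gives (3.6).

With $Z=SX^{-1}$ we have
$$P=(XS)^{-1/2}Z^{1/2}(M+tD+Z)^{-1}Z^{1/2}(XS)^{1/2},$$
so $\|P\|_\infty\le2k\sqrt\nu$. In case C, $h=0$ and $|g|\le2\eta x/x^0$. In case R, $g=h\le2(x/x^0)^2$. This bounds $K$.

Finally, (3.5) and (3.6) bound $x/x^0$ from above. The quotient $s/s^0$ is bounded by (3.5) in case C, and by $2t_0\max\{1,\|x/x^0\|_\infty\}$ in case R. The inequality $xs\ge tw/2$ then bounds $x/x^0$ from below. $\square$

**Lemma 3.3** *Let $\beta=\sqrt\nu+\eta(1+\kappa)(2+\zeta)\nu$ in case C, and $\beta=k(1+\zeta)\sqrt\nu$ in case R. For an absolute constant $c>0$, the radius $\delta=c/(\lambda k\beta)$ is tame for all $t\in[\epsilon/2,t_0]$ and $m\ge16$.*

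*Proof.* Fix a point of the path and mark its quantities by bars. Write $t=\bar t\exp(\tau)$ and $\xi=\bar x\exp(y)$. Differentiating (2.1) gives
$$\frac{dy}{d\tau}=\frac{(M+Z)^{-1}b}{\xi},\qquad Z=tD+\operatorname{diag}(tw/\xi^2),\qquad b=tw/\xi-tr-tD\xi.$$
Consider the complex region $|\tau|\le1/(24\lambda\sqrt n)$, $\|y\|\le1/(24\lambda)$. There $|Z_{ii}/\bar Z_{ii}-1|\le2|\tau|+4|y_i|$, so Lemma 3.1(ii) applies. Also $|b_i|=O(\bar s_i(1+|\bar g_i|))$ and $\bar x_i^2\bar Z_{ii}=\bar tw_i(1+\bar h_i)$. The right-hand side of the differential equation is therefore holomorphic, with norm at most
$$O(k)\Big(\sum_i\frac{w_i(1+|\bar g_i|)^2}{(1+\bar h_i)\min_jw_j}\Big)^{1/2}=O(k\beta).$$
The last estimate follows from (3.5), (3.6) and the bounds on $g$ in the preceding proof.

Since $\beta\ge\sqrt n$, the Cauchy–Picard theorem gives a holomorphic solution that stays in the region for $|\tau|<2c/(\lambda k\beta)$, with $c$ small enough. Put $\tau=\ln(1-\theta)$. $\square$

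**Theorem 3.4** *In cases C and R, Algorithm 2.1 stops after*
$$O\big(\lambda k\beta\ln(t_0/\epsilon)+\ln\chi\big)$$
*iterations, of which $O(\ln(\chi t_0/\epsilon))$ are rejected. Throughout, $m=O(L)$. The final pair is positive and satisfies $x^Ts\le2\epsilon\,e^Tw$. Its residual $s-Mx-q$ equals $tr$ in case C, where $t\le\epsilon$. In case R,*
$$\|(s-Mx-q)/s^0\|_\infty=O(\epsilon k(1+\zeta)\sqrt\nu).\tag{3.7}$$

*Proof.* Every trial point satisfies the hypothesis of Lemma 3.2. A rejection requires $(K^+)^4>2^m$ or $\|\ln x^+\|_\infty>m$. None occurs once $m$ exceeds $\|\ln x^0\|_\infty$ by a suitable multiple of $\ln(\chi t_0/\epsilon)$. Since $m\ge\|\ln x^0\|_\infty$ initially, the claims on $m$ and on rejections follow.

By Lemmas 2.2 and 3.3, each accepted iteration multiplies $t$ by at most $1-\delta/16$. The residual is $t(r+Dx)$, and (3.6) gives (3.7). $\square$

The bound (3.7) is useful when $\zeta$ comes from a solution. The choice $\zeta=2m_0/\epsilon$ serves to bound the work on all problems, including unsolvable ones.

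**Corollary 3.5** *Suppose that $\nu=O(n)$. The number of iterations is*

*(i) $O(\min\{(1+\kappa)\sqrt n,\ n\sqrt{1+\kappa}\}L)$ in case C, if $(2+\zeta)\eta=O(1/((1+\kappa)\sqrt n))$;*

*(ii) $O(\min\{(1+\kappa)^2n,\ ((1+\kappa)n)^{3/2}\}L)$ in case C, if $\zeta,\eta=O(1)$;*

*(iii) $O(\min\{(1+\kappa)^{3/2}\sqrt n,\ (1+\kappa)n\}L)$ in case R, if $\|x^*/x^0\|_\infty=O(1)$ for some solution.*

Parts (i) and (ii) cover the starting points of [10, Corollaries 3.5 and 3.6].

## 4 Technical Results

We now consider the $2^n$ problems (1.3) together. In case R they all use the same $x^0,s^0$, and hence the same $D,w,t_0$.

In case C we assume from now on that $M$ is a $P$-matrix. We fix $w>0$ and $r$, and start problem $\sigma$ at its unique positive pair with product $w$ and residual $\sigma r$. For $r=0$ this is a point of its weighted central path.

Let $\xi^\sigma$ be the path of problem $\sigma$, and put $x^\sigma=\sigma\xi^\sigma$. For every $t>0$, the $x^\sigma(t)$ are $2^n$ distinct real zeros, one in each orthant, of the single map
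$$H(x,t)=x\big((M+tD)x+q+tr\big)-tw.$$
For $J\subseteq\{1,\dots,n\}$ put $\Delta_J(t)=\det(M+tD)_{JJ}$, with $\Delta_\emptyset=1$, and let $Q=\prod_J\Delta_J$. These polynomials have nonnegative coefficients and are positive for $t>0$. The degree of $Q$ is $0$ in case C and $n2^{n-1}$ in case R.

Below, $\Gamma(t)=\Gamma_0(|t|+1/|t|)^{c_0}$. Here $c_0$ is a sufficiently large absolute constant, and $\Gamma_0$ is sufficiently large in terms of the data. In case R one can take $\Gamma_0=\exp(O(L))$, because $n$, $k$ and the entries of $M,q,w,D^{\pm1},(s^0)^{\pm1}$ are at most $\exp(O(L))$ in modulus.

**Lemma 4.1** *For $\ell(x)=\ell_0+\sum_i\ell_ix_i$ with complex coefficients,*
$$R_\ell(t)=Q(t)\prod_\sigma\ell(x^\sigma(t))\tag{4.1}$$
*is a polynomial in $t$ and the $\ell_i$. If all $|\ell_i|\le1$, then $|R_\ell(t)|\le\Gamma(t)^{2^n}Q(|t|)$ for complex $t\ne0$.*

*Proof.* Solving the rows $J$ of the linear equation in (2.1) for $x_J$ gives
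$$\ell(x)=\gamma_{J0}+\sum_{i\in J}\gamma_{Ji}s_i+\sum_{i\notin J}\gamma_{Ji}x_i.$$
Each $\Delta_J\gamma_{Ji}$ is polynomial in $t$ and linear in $\ell$. Multiply by $\psi_J=\prod_{i\in J}x_i$. At a zero of $H$ we obtain
$$\ell(x)\psi_J=\gamma_{J0}\psi_J+\sum_{i\in J}\gamma_{Ji}tw_i\,\psi_{J\setminus\{i\}}+\sum_{i\notin J}\gamma_{Ji}\,\psi_{J\cup\{i\}}.$$
Since $\psi_\emptyset=1$, this makes $\ell(x)$ an eigenvalue of a matrix $A_\ell(t)$ of order $2^n$.

For fixed $t>0$ and generic $\ell$, the values $\ell(x^\sigma(t))$ are distinct, so they are all the eigenvalues. Thus $\det A_\ell(t)=\prod_\sigma\ell(x^\sigma(t))$, and by continuity this holds for every $\ell$. Hence $R_\ell$ is the determinant obtained by multiplying each row $J$ of $A_\ell$ by $\Delta_J$. It is therefore a polynomial.

The moduli of the entries in the multiplied row $J$ sum to at most $\Gamma(t)\Delta_J(|t|)$. In case R this follows from $|\Delta_J(t)|\le\Delta_J(|t|)$ and Lemma 3.1(iii), applied to $M_{JJ}$. In case C it holds because the entries are affine in $t$. The product of these row sums bounds the determinant. $\square$

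Taking $\ell=y-x_i$ shows that the $x^\sigma$ are algebraic functions. Identity (4.1) persists under analytic continuation. By unique factorization in the variables $\ell_i$, continuation along a loop permutes the $x^\sigma$. They are therefore the $2^n$ sheets of a compact, possibly disconnected, Riemann surface $\mathcal X$ over the $t$-sphere. On $\mathcal X$ the $x_i$ are meromorphic and $H=0$.

For $z\in\mathcal X$ with $t(z)$ finite, let $\mu_z$ be the ramification index of $t$. Let $a_z\ge0$ be the largest order of a pole of an $x_i$ at $z$. Write $\iota=\sqrt{-1}$. Call $z$ *exceptional* if
$$\mu_z>1,\qquad\text{or}\quad a_z>0,\qquad\text{or}\quad x_i(z)=\iota\ \text{ for some }i.$$
There are finitely many exceptional points, and none lies over $t>0$. At any other point with $t\ne0,\infty$, every $x_i$ avoids $0$, $\iota$ and $\infty$, because $x_is_i=tw_i$.

Let $\Theta(x,t)=\det(S+X(M+tD))$ be the Jacobian determinant of $H(\cdot,t)$, and define
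$$\Psi(t)=Q(t)^{3n+1}\prod_\sigma\Big[\Theta(x^\sigma(t),t)\prod_i(x_i^\sigma(t)-\iota)\Big].$$
This function is symmetric in the sheets, hence rational. It does not vanish for $t>0$.

**Lemma 4.2** *$\Psi$ is a polynomial. For each $\bar t\in\mathbb C$, the sum of $\mu_z$ over the exceptional points above $\bar t$ is at most $2\operatorname{ord}_{\bar t}\Psi$.*

*Proof.* Sums over $z$ refer to the points above $\bar t$. A generic $\ell$ has order $-a_z$ at each of them, so Lemma 4.1 gives
$$\operatorname{ord}_{\bar t}Q\ge\sum_za_z.\tag{4.2}$$
Choose a local coordinate $y$ at $z$ with $t=\bar t+y^{\mu_z}$. Since $\Theta$ has degree at most $n$ in $x$, the function
$$F(y,y')=(yy')^{na_z}\,\Theta\big(\tfrac12(x(y)+x(y')),\ \bar t+y^{\mu_z}\big)$$
is holomorphic near $(0,0)$.

Let $\omega^{\mu_z}=1$ and $\omega\ne1$. For small $y\ne0$, the points $x(y)$ and $x(\omega y)$ are distinct zeros of the same quadratic map. Its Jacobian at their midpoint annihilates their difference, so $F(y,\omega y)=0$. Thus $F$ is divisible by $\prod_{\omega\ne1}(y'-\omega y)$. Setting $y'=y$ gives
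$$\operatorname{ord}_z\Theta+2na_z\ge\mu_z-1.$$
Together with (4.2), this yields
$$\operatorname{ord}_{\bar t}\Psi\ge\sum_z\Big[(\mu_z-1)+a_z+\sum_i\big(a_z+\operatorname{ord}_z(x_i-\iota)\big)\Big].$$
All terms are nonnegative. At an exceptional point the bracket is at least $\max\{1,\mu_z-1\}\ge\mu_z/2$. $\square$

In case R, bounding the degree of $\Psi$ would give only $O(n^2)$ exceptional points per sheet. The next lemma gives a better count near the positive axis.

**Lemma 4.3** *The degree of $\Psi$ is $O(n2^n)$ in case C and $O(n^22^n)$ in case R. In case R, for $0<\alpha\le1$, the number of zeros of $\Psi$ in*
$$\Omega_\alpha=\{t:\ |\arg t|\le\alpha,\ \ \epsilon/4\le|t|\le2t_0\},$$
*counted with multiplicity, is $O\big(2^n(nL^2/\alpha+\alpha n^2)\big)$.*

*Proof.* Put $\langle x\rangle=\max\{1,\|x\|_\infty\}$. By Jensen's formula, the mean of $\ln|\ell(x)|$ over the torus $|\ell_0|=\dots=|\ell_n|=1$ is at least $\ln\langle x\rangle$. Lemma 4.1 therefore gives
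$$|Q(t)|\prod_\sigma\langle x^\sigma(t)\rangle\le\Gamma(t)^{2^n}Q(|t|)$$
outside a finite set. Bounding $\Theta$ by its row sums gives $|\Theta(x,t)\prod_i(x_i-\iota)|\le\Gamma(t)^n\langle x\rangle^{2n}$. By continuity, for all $t\ne0$,
$$|\Psi(t)|\le\Gamma(t)^{3n2^n}Q(|t|)^{3n+1}.\tag{4.3}$$
Letting $|t|\to\infty$ gives both degree bounds.

Consider case R and $t>0$. Since the principal minors of $M$ are nonnegative, at $x=x^\sigma(t)$ we have
$$|\Theta(x,t)|\ge\prod_i\big(tD_{ii}|x_i|+tw_i/|x_i|\big)\ge\prod_i2ts_i^0.$$
Also $|x_i-\iota|\ge1$. Hence
$$|\Psi(t)|\ge\Gamma(t)^{-n2^n}Q(t)^{3n+1}\qquad(t>0).\tag{4.4}$$

The function $\phi(y)=(3n+1)\ln Q(\exp y)$ is convex on $\mathbb R$, and $0\le\phi'\le\phi_1:=(3n+1)n2^{n-1}$. For $y\in[a,b]:=[\ln\epsilon-3,\ \ln t_0+3]$, let $n(y)$ count the zeros of $\Psi\circ\exp$ within distance $2\alpha$ of $y$. Jensen's formula on the circle of radius $4\alpha$, with (4.3) and (4.4), gives
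$$n(y)\ln2\le O(n2^nL)+\frac1{2\pi}\int_0^{2\pi}\big[\phi(y+4\alpha\cos\vartheta)-\phi(y)\big]d\vartheta.$$
For $d\ge0$,
$$\int_a^b[\phi(y+d)+\phi(y-d)-2\phi(y)]\,dy=\int_0^d\!\int_{-u}^u[\phi'(b+v)-\phi'(a+v)]\,dv\,du\le\phi_1d^2.$$
Since $b-a=O(L)$, it follows that $\int_a^bn(y)\,dy=O(2^n(nL^2+\alpha^2n^2))$. Each zero in $\Omega_\alpha$ contributes at least $2\alpha$ to this integral. $\square$

## 5 Average Complexity

Let $N_\sigma$ be the number of iterations of Algorithm 2.1 on problem $\sigma$. In this section $\chi$ and $L$ denote their maxima over $\sigma$, and $\delta$ its minimum. Then $\ln(1/\delta)=O(\ln\chi)$. In case R, the choice $\zeta=2m_0/\epsilon$ is valid for all $\sigma$ at once.

Fix $\alpha\in(0,1]$. For $t>0$, let $d_\sigma(t)$ be the largest radius $d\le\alpha t/2$ such that the sheet $x^\sigma$ continues over the open disc of radius $d$ about $t$ without meeting an exceptional point. The function $d_\sigma$ is positive, and comparison of nested discs shows that it is 1-Lipschitz. So is
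$$\tilde d_\sigma(t)=\max\{\delta t,d_\sigma(t)\}.$$

**Lemma 5.1** *An accepted iteration on problem $\sigma$ satisfies $t-t^+\ge\tilde d_\sigma(t)/2048$.*

*Proof.* We use Schottky's theorem in the form of [2]: if $F$ is holomorphic on the unit disc and omits $0$ and $1$, then
$$\ln|F(y)|\le\frac{1+|y|}{1-|y|}\big(7+\max\{0,\ln|F(0)|\}\big).$$
Apply it to $F(y)=x_i^\sigma(t+d_\sigma(t)y)/\iota$ and to $1/F$. Admissibility and Lemma 2.2 give $|\ln|F(0)||\le m+1$. Hence the harmonic function $U=\ln|F/F(0)|$ satisfies $|U|\le4m+25\le6m$ for $|y|\le1/2$.

Since $U(0)=0$, the Schwarz lemma for harmonic functions gives $|U(y)|\le(4/\pi)\,6m\cdot2|y|\le16m|y|$ there. Thus $d_\sigma(t)/(128t)$ is tame. The radius $\delta$ is tame too, and Lemma 2.2 completes the proof. $\square$

We can now prove the main result.

**Theorem 5.2** *Let $M\in P_*(\kappa)$, $q\in\mathbb R^n$ and $0<\epsilon\le1/2$.*

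*(i) In case R, for any $(x^0,s^0)>0$,*
$$2^{-n}\sum_\sigma N_\sigma=O\big(\min\{n^{3/2}L,\ n^2\}\ln\chi+L\big)=O(n^{3/2}L^2).$$

*(ii) In case C, if $M$ is a $P$-matrix and the problems are started as in Section 4,*
$$2^{-n}\sum_\sigma N_\sigma=O\big(n\ln\chi+\ln(1/\epsilon)\big).$$

*Proof.* By Lemma 5.1 and the Lipschitz property, the integral of $1/\tilde d_\sigma$ over the interval covered by an accepted step is at least $1/2049$. Adding the rejected iterations, we get
$$N_\sigma=O\Big(\int_{\epsilon/2}^{t_0}\frac{dt}{\tilde d_\sigma(t)}+\ln\frac{\chi t_0}\epsilon\Big).\tag{5.1}$$

Fix $t$ and suppose that $d_\sigma(t)<\alpha t/2$. Since $\mathcal X$ is a finite branched covering, the sheet extends continuously, as a map into $\mathcal X$, to the closed disc of radius $d_\sigma(t)$. Some boundary value $z$ is exceptional, for otherwise the disc could be enlarged. We say that $z$ *blocks* $\sigma$. In that event $d_\sigma(t)=|t-t(z)|$.

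A point $z$ blocks at most $\mu_z$ signs. Indeed, the blocked sheets are defined over the same open disc. They are unramified and differ at its center, so they differ everywhere in it. They all tend to $z$, and the covering is $\mu_z$-to-one near $z$. Consequently
$$\sum_\sigma\frac1{\tilde d_\sigma(t)}\le\frac{2^{n+1}}{\alpha t}+\sum_{\substack{z\text{ exceptional}\\|t-t(z)|<\alpha t/2}}\frac{\mu_z}{\max\{\delta t,|t-t(z)|\}}.\tag{5.2}$$

For $t\in[\epsilon/2,t_0]$, only points with $t(z)\in\Omega_\alpha$ occur. With $a=|t(z)|$, the term of $z$ is present only for $2a/3<t<2a$, and $|t-t(z)|\ge|t-a|$. Its integral is thus at most
$$\mu_z\int_{-a}^a\frac{dy}{\max\{2\delta a/3,|y|\}}=\mu_z\Big(2+2\ln\frac3{2\delta}\Big)=O(\mu_z\ln\chi).$$
Let $Z_\alpha$ be the number of zeros of $\Psi$ in $\Omega_\alpha$, with multiplicity. From (5.1), (5.2) and Lemma 4.2,
$$2^{-n}\sum_\sigma N_\sigma=O\Big(\frac{\ln(t_0/\epsilon)}\alpha+(1+2^{-n}Z_\alpha)\ln\chi\Big).$$

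Take $\alpha=1$ and use the degree bounds of Lemma 4.3. This proves (ii) and the bound $O(n^2\ln\chi+L)$ in case R, which is (i) when $L\ge\sqrt n$. If $L<\sqrt n$, take $\alpha=L/\sqrt n$. Lemma 4.3 then gives $2^{-n}Z_\alpha=O(n^{3/2}L)$, and (i) follows. $\square$

**Corollary 5.3** *Let $M\in P_*(\kappa)$ and $0<\epsilon\le1/2$. Suppose that every problem $\sigma$ has a solution with $\|x^*\|_\infty\le\zeta$, as is true for some $\zeta$ whenever $M$ is a $P$-matrix. In case R with $x^0=s^0=e$, the iteration of Algorithm 2.1, continued until it yields an $\epsilon$-approximate solution, takes on average*
$$O\Big(n^{3/2}\ln^2\frac{n(1+\kappa)(2+\zeta)(1+\|M\|_\infty+\|q\|_\infty)}\epsilon\Big)$$
*iterations. Neither $\kappa$ nor $\zeta$ need be known.*

*Proof.* By Theorem 3.4 it suffices to reach $t\le c\epsilon/(nk(1+\zeta))$ for a small absolute $c$. Apply Theorem 5.2(i) with this tolerance. $\square$

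**Corollary 5.4** *Let $M\in P_*(\kappa)$ be a $P$-matrix. Start every problem $\sigma$ at the point of its feasible central path with $xs=\mu_0e$, for a common $\mu_0>0$. Then, in case C, the gap is reduced by a factor $\epsilon\le1/2$ in $O(n\ln(n(2+\kappa))+\ln(1/\epsilon))$ iterations on average.*

*Proof.* Here $\nu=n$ and $\eta=0$, and (3.3) with $y=x^0-x^*$ gives $\zeta\le1+4\kappa$. Apply Theorem 5.2(ii) with tolerance $\epsilon/2$. $\square$

Finally we show that the method of [10] admits no bound like that of Corollary 5.3. From $x^0=s^0=e$ it moves along line segments in $(x,s,\tau)$, starting with $\tau=1$. All points of these segments satisfy
$$s-Mx-q=\tau(e-Me-q),\qquad c_1\tau e\le xs\le c_2\tau e,\tag{5.3}$$
where $c_1=\alpha_{\min}$ and $c_2=1+\beta_{\max}$ in the notation of [10].

**Proposition 5.5** *Fix $c_1,c_2>0$. For large $n$ there is a $P$-matrix $M\in P_*(10^{6n})$ of order $n+1$, with $\|M\|_\infty\le1$, that has the following property. For $q=0$ and $x^0=s^0=e$, the method of [10] needs on average at least $2^{n-3}$ steps to find a $10^{-n}$-approximate solution. Algorithm 2.1 in case R needs on average $O(n^3)$ iterations.*

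Since $x^*=s^*=0$, this start satisfies the size condition (3.15) of [10] for every $\sigma$.

*Proof.* Use the indices $0,\dots,n$, and put $\gamma=100^{-n}$. The nonzero entries of $M$ are
$$M_{00}=1,\qquad M_{j0}=3^{j-1-n},\quad M_{jj}=\gamma\quad(j\ge1),\qquad M_{ji}=2\cdot3^{j-i}\gamma\quad(1\le i<j).$$
Let $E=\operatorname{diag}(100^n,10^{-4},\dots,10^{-4n})$. After symmetric scaling to unit diagonal, $EM$ is diagonally dominant by rows and by columns. It is therefore positive semidefinite. The entries of $E$ differ by a factor of at most $10^{6n}$, so $M\in P_*(10^{6n})$. In case R we may take $\zeta=0$ and a tolerance $2^{-O(n)}$. Theorems 3.4 and 5.2(i) then give the bound $O(n^3)$.

For the lower bound, constants may depend on $c_1,c_2$. Consider a point satisfying (5.3) for problem $\sigma$, and put
$$a_j=\sigma_j(x_j-\tau),\qquad y_1=3^{-n}a_0,\qquad y_{j+1}=3y_j+6\gamma a_j,\qquad Y_j=y_j/\tau.$$
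The linear equations say that $s_0=x_0$, and that $s_j-\gamma x_j=\sigma_jy_j+(1-\gamma)\tau$ for $j\ge1$. Since $\min\{s_j,\gamma x_j\}\le\sqrt{c_2\gamma\tau}$, we have $\gamma x_j=\max\{0,-\sigma_jy_j-\tau\}+O(\sqrt{\gamma\tau})$. Hence
$$Y_{j+1}=V_{\sigma_j}(Y_j)+O(\sqrt{\gamma/\tau}),\qquad V_{\pm}(Y)=\pm3(|Y\pm1|-1).$$

The quantity $\sigma_0Y_1=3^{-n}(x_0/\tau-1)$ starts at $0$ and always exceeds $-3^{-n}$. While it is at most $3$, the inequality $x_0^2\ge c_1\tau$ forces $\tau\ge c_19^{-n}/16$. So for large $n$ it reaches $3$ before the method stops. The maps $V_\pm$ are 3-Lipschitz, and until that moment
$$Y_n=V_{\sigma_{n-1}}\circ\dots\circ V_{\sigma_1}(Y_1)+O(0.9^n).$$

Suppose that $\sigma_1=-\sigma_0$, which holds for half of the signs. As $Y$ runs from $0$ to $3\sigma_0$, the value $V_{\sigma_1}(Y)$ traverses $[-3,3]$ at least once. Each $V_\pm$ turns one traversal of $[-3,3]$ into at least two. Thus $y_n$ changes sign at least $2^{n-2}$ times. It is affine along each step, so at least $2^{n-2}$ steps are taken. $\square$

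## 6 Concluding Remarks

* The bounds hold separately for each set of $2^n$ sign variants. They therefore apply to any sign-invariant distribution of the data, with the right-hand side averaged. By Markov's inequality, in case R all but a fraction $\vartheta$ of the variants of any problem need $O(n^{3/2}L^2/\vartheta)$ iterations.
* An iteration costs $O(n^3+n^2L^2+nL^3)$ arithmetic operations, so the average total work is also polylogarithmic in $\kappa$.
* Corollary 3.5(i) has $n$ where the bound of [9] has $n^{9/8}$. The comparison concerns the number of matrices inverted. The method of [9] uses plain Newton steps, while ours reuses each inverse $O(L^2)$ times.
* Our results concern global complexity. We have not studied local superlinear convergence of Algorithm 2.1, and a worst-case bound polynomial in $n$ and $\ln(2+\kappa)$ remains open.
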